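# Heterogeneity Thresholds for Infinite-Horizon Stability of Scalar Federated LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** ScalarFedLQR learns a common linear quadratic regulator (LQR) gain with $d$ entries from one random gradient projection per agent and round. Its known stability guarantees cover finitely many rounds. We determine how different the agents may be if the method is to run indefinitely with a constant stepsize. For Rademacher directions, the worst-case answer is $d^{-d/2}$ up to a factor $e^{O(d)}$, regardless of the fleet size. Below this level, every realization remains stabilizing, given dimension-free local regularity, a start near the optimum, and a small enough stepsize of order $1/d$. Above it, an explicit fleet with exact gradients is destabilized almost surely, for every constant stepsize and any number $M\ge2$ of agents. With spherical directions, the same fleet fails at arbitrarily small heterogeneity. Finally, no isotropic law of unit directions confines the iterates to a fixed small ball around the optimum for all fleets of heterogeneity $e^{-cd}$. Sampling from an orthonormal basis attains this limit up to the constant in the exponent. These failures are rare events and are compatible with the finite-horizon guarantees.

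## I. Introduction

Policy gradient methods converge globally for LQR [1], [2], and FedLQR [3] lets a fleet of similar plants share the cost of estimating gradients. Rostami, Talebi and Kia [4] shortened each uplink message to one random projection and its seed. For $M$ homogeneous agents and sufficiently accurate gradients, their algorithm ScalarFedLQR remains stabilizing for $T$ rounds with probability $1-\delta$ once $M\gtrsim d\log(dT/\delta)$. They observe that it also works on heterogeneous fleets. Their sequel [5] proves a heterogeneous guarantee, again with a factor $\log T$, and covers Rademacher, spherical and coordinate directions in a single analysis.

Two questions remain. The first concerns the *horizon*. A fleet that keeps learning in service needs stability in all rounds, and one might expect $\log T$ to be an artifact of a union bound. The cost is strongly convex near the optimum and the projection noise there is bounded, which suggests an invariant neighborhood whose radius is $\mathrm{poly}(d)$ times the heterogeneity.

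The second concerns the *directions*. The three laws above have the same mean-square reconstruction error, so one might expect them to be equally safe.

Both expectations are false.

**Theorem** (Heterogeneity thresholds, informal). *Consider single-input plants with dimension-free regularity, exact gradients, a small constant stepsize and a start near the optimum. For large $d$, the largest heterogeneity at which every fleet stays in a fixed small ball around the optimum forever is as follows.*

| Directions | Tolerated heterogeneity |
|---|---|
| Uniform on the sphere | $0$ |
| Rademacher | $d^{-d/2}e^{\pm O(d)}$ |
| Uniform on an orthonormal basis | $e^{-\Theta(d)}$ |
| Any isotropic law on the sphere | at most $e^{-\Omega(d)}$ |

*In the first two rows, the failure is an almost sure loss of closed-loop stability.*

The positive result is closest to the theorems of Aharoni, Duchet and Wajnryb [6] and Meshulam [7], extended in [8]. They show that projections onto finitely many affine subspaces have bounded orbits. Quantitative results for related iterations appear in [9], [10]. We need a bound for a nonquadratic cost with the correct dependence on $d$. We obtain it from a convex Lyapunov function that weights subspaces by volumes, a device reminiscent of lattice height functions [11].

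The matching example uses the anti-Hadamard matrices of Alon and Vũ [12], which build on work of Håstad [13]. The bound for arbitrary laws exploits the gap between a matrix and its entrywise absolute value, an idea familiar from chaotic relaxation [14].

§II formulates the problem and §III describes the algorithm. §IV proves stability below the threshold, §V proves the lower bounds, and §VI concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation and Objective

Agent $n\in\{1,\dots,M\}$ has dynamics $x_{j+1}=A^{(n)}x_j+B^{(n)}u_j$, with a common second moment $\mathbb E[x_0x_0^\top]=\Sigma\succ0$. Under $u_j=-Kx_j$, its cost is
$$J^{(n)}(K)=\mathbb E\sum\nolimits_{j\ge0}\big(x_j^\top Qx_j+u_j^\top Ru_j\big),\qquad Q,R\succ0.$$
Let $J_{\rm avg}$ be the average cost and $\mathcal S$ the set of gains that stabilize every agent. We identify gains with vectors in $\mathbb R^d$, $d=n_un_x$. Norms are Euclidean for vectors and spectral for other matrices.

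The fleet has *heterogeneity at most $\epsilon$* around a nominal plant $(A,B)$ if $\|A^{(n)}-A\|\le\epsilon$ and $\|B^{(n)}-B\|\le\epsilon$ for all $n$. The nominal cost $J$ has minimizer $K^\star$ and minimum $J^\star$. Agent $n$ holds a gradient estimate $\tilde g_{t,n}$ in round $t$.

**Assumption 1** (Local regularity). Every gain in the closed ball $\mathcal B$ of radius $r$ around $K^\star$ stabilizes all agents and the nominal plant. On $\mathcal B$, $\mu I\preceq\nabla^2J\preceq LI$ with $\mu>0$. Put $\kappa=L/\mu$.

**Assumption 2** (Bounded gradient dispersion). For some $\zeta>0$, $\|\tilde g_{t,n}-\nabla J(K_t)\|\le\zeta$ whenever $K_t\in\mathcal B$.

The LQR cost is analytic and has a positive definite Hessian at $K^\star$ [2]. Hence Assumption 1 holds for every stabilizable nominal plant when $r$ and $\epsilon$ are small. Exact local gradients then satisfy Assumption 2 with $\zeta=O(\epsilon)$, and bounded zeroth-order errors add to $\zeta$.

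To isolate the effect of dimension, we use a benign class $\mathcal P_d$ of nominal problems:
$$n_u=1,\quad n_x=d,\quad A=0,\quad\|B\|=1,\quad Q=I,\quad R=1,\quad \tfrac1{16}I\preceq\Sigma\preceq I.$$

**Lemma 1** (Explicit costs and uniform regularity). *Let $n_u=1$, $Q=I$ and $R=1$.*

*(a) If $a\cdot b=0$, then $K$ stabilizes the plant $(ba^\top,b)$ exactly when $|b\cdot K|<1$. Its cost is then*
$$\operatorname{tr}\Sigma+K^\top\Sigma K+\varphi(b\cdot K)\,(K-a)^\top\Sigma(K-a),\qquad\varphi(\lambda)=\frac{\|b\|^2+\lambda^2}{1-\lambda^2}.\tag{1}$$

*(b) There is an absolute constant $G\ge1$ with the following property. Let $J'$ be the cost of a plant within $\epsilon\le1/8$ of a nominal plant in $\mathcal P_d$. Every $K$ with $\|K\|\le1/4$ stabilizes it, and*
$$\|\nabla J'(K)-\nabla J(K)\|\le G\epsilon,\qquad\|\nabla^2J'(K)-4\Sigma\|\le G(\|K\|+\epsilon).$$

By (1), $K^\star=0$ throughout $\mathcal P_d$. Our objective is to find how large $\epsilon$ can be if the iterates must remain near $K^\star$ in all rounds.

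## III. ScalarFedLQR with General Directions

A *direction law* is a probability measure $\pi$ on the unit sphere of $\mathbb R^d$ with $\mathbb E[vv^\top]=I/d$. In each round, every agent draws $v_{t,n}\sim\pi$ independently of everything else and uploads $v_{t,n}\cdot\tilde g_{t,n}$. The server sets
$$K_{t+1}=K_t-\frac{\eta d}{M}\sum\nolimits_{n=1}^M(v_{t,n}\cdot\tilde g_{t,n})\,v_{t,n}.\tag{2}$$
Algorithm 1 of [4] is the Rademacher case $v=u/\sqrt d$, with $u$ uniform on $\{\pm1\}^d$. We stop the iteration at the first time $T_{\rm exit}$ at which $K_t\notin\mathcal S$.

For a finitely supported law, let $D(\pi)$ be the smallest volume of a parallelepiped spanned by linearly independent vectors of the support. An orthonormal basis has $D=1$. The Gram determinant of independent integer vectors is at least one, so the Rademacher law has $D\ge d^{-d/2}$.

Fix a small absolute constant $\theta\le1/20$, determined in the proof of Lemma 5. Put $r_0=\theta/(3G)$ and $\mathcal B_0=\{K:\|K\|\le r_0\}$.

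We say that $\pi$ *tolerates* $\epsilon$ if (2), with exact gradients and $K_0=0$, almost surely stays in $\mathcal S\cap\mathcal B_0$ forever. This must hold for every nominal problem in $\mathcal P_d$, every fleet of heterogeneity at most $\epsilon$, and every $0<\eta\le\theta/d$. Let $\epsilon^\star(\pi)$ be the supremum of the tolerated values.

## IV. Stability Analysis Below the Threshold

Let $\pi$ have finite support. Let $\mathcal E$ be the finite family of subspaces spanned by support vectors, including $\{0\}$. For $E\in\mathcal E$, let $D_E\in[D(\pi),1]$ be the least volume of a basis of $E$ drawn from the support, with $D_{\{0\}}=1$. For $x\in\mathcal B$, define
$$m_E(x)=\min_{y\in(x+E)\cap\mathcal B}J(y),\qquad w_E=\frac{\zeta^2}{\mu}\,\frac{(2\kappa)^{2\dim E}}{D_E^2},\qquad V(x)=\max_{E\in\mathcal E}\big(m_E(x)+w_E\big).$$
Partial minimization preserves convexity, so $V$ is convex. Moreover,
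$$J\le V\le J+W,\qquad W:=\frac{(2\kappa)^{2d}\,\zeta^2}{\mu\,D(\pi)^2}.\tag{3}$$

**Lemma 2** (One-step monotonicity). *Let Assumption 1 hold, and let $x\in\mathcal B$ satisfy $V(x)<J^\star+\mu r^2/2$. For every $v$ in the support of $\pi$, every $\|e\|\le\zeta$ and every $0\le s\le1/L$, the point $x'=x-s\,\big(v\cdot(\nabla J(x)+e)\big)v$ lies in $\mathcal B$ and satisfies $V(x')\le V(x)$.*

A single message can increase $J$, but it cannot increase $V$. Convexity extends this property to any number of messages.

**Theorem 1** (Stability in all rounds). *Let Assumptions 1 and 2 hold, let $\pi$ have finite support, and let $0<\eta\le1/(Ld)$. Suppose $K_0\in\mathcal B$ and $J(K_0)-J^\star+W<\mu r^2/2$. Then, for every $M\ge1$, every realization of the directions and every $t$,*
$$K_t\in\mathcal B\subset\mathcal S\qquad\text{and}\qquad J(K_t)\le J(K_0)+W.$$
*In addition,*
$$\mathbb E J(K_t)-J^\star\le(1-\eta\mu)^t\big(J(K_0)-J^\star\big)+\frac{\zeta^2}{2\mu}.\tag{4}$$

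*Proof.* By (3), $V(K_0)<J^\star+\mu r^2/2$. The gain $K_{t+1}$ is the average of $M$ points of the form in Lemma 2, with $x=K_t$ and $s=\eta d$. Since $V$ and $\mathcal B$ are convex, induction gives $K_t\in\mathcal B$ and $V(K_t)\le V(K_0)$. Now (3) gives the first claim.

For each of these points, smoothness and $sL\le1$ give
$$J(x')\le J(x)-\tfrac s2(v\cdot\nabla J(x))^2+\tfrac s2(v\cdot e)^2.$$
Average over agents using convexity of $J$, and take expectations over the directions. The expected decrease of $J$ is at least
$$\tfrac\eta2\|\nabla J(K_t)\|^2-\tfrac\eta2\zeta^2\ \ge\ \eta\mu\big(J(K_t)-J^\star\big)-\tfrac\eta2\zeta^2.$$
Iterating proves (4). ∎

Theorem 1 is local in $K_0$, but it places no condition on the fleet size or the horizon. For Rademacher directions, $W\le(4\kappa^2d)^d\zeta^2/\mu$, which far exceeds the mean error in (4). The next section shows that the factor $d^d$ is necessary.

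## V. Lower Bounds

### A. A fleet that is almost surely destabilized

Let $d\ge3$, $0<\alpha\le1/4$, $\Sigma=Q=I$ and $R=1$. The fleet $\mathcal F_\alpha$ has two types of agents:
$$B_\pm=b_\pm:=e_d\pm\alpha e_1,\qquad A_\pm=b_\pm a_\pm^\top,\qquad a_\pm:=\pm\alpha e_{d-1}.$$
The $M\ge2$ agents are split as evenly as possible, so each type makes up at least a third of the fleet. The heterogeneity around the nominal plant $(0,e_d)$ in $\mathcal P_d$ is at most $2\alpha$. Writing $k_i$ for the entries of $K$, Lemma 1 gives
$$\mathcal S=\{K:|k_d|+\alpha|k_1|<1\}.$$
In particular, any step that changes $k_d$ by at least $2$ leaves $\mathcal S$.

Let $J_\pm$ be the two costs and $g_\pm=\nabla J_\pm(K)$. Put $\Lambda=\sum_\pm\big(|g_{\pm,d-1}|+|g_{\pm,d}|\big)$.

**Lemma 3** (Gradients of $\mathcal F_\alpha$). *For every $K\in\mathcal S$:*

1. *$\max_\pm|g_{\pm,d-1}|\ge2\alpha$, and hence $\Lambda\ge2\alpha$;*
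2. *$\max_\pm|g_{\pm,1}|\le4\Lambda/\alpha$;*
3. *$K\cdot g_\pm\ge2\|K\|^2$ if $\|K\|\ge1$;*
4. *$\nabla^2J_\pm(K)\succeq I$.*

Let $\Gamma_m$ be the largest absolute value of an entry of $U^{-1}$, over invertible $U\in\{\pm1\}^{m\times m}$. Alon and Vũ [12] proved that
$$\Gamma_m\ge m^{m/2}\,2^{-O(m)}.\tag{5}$$

**Lemma 4** (Nearly cancelling sign vectors). *There are $w_1,\dots,w_m\in\{\pm1\}^m$ and $\ell\in\mathbb R^m$ such that $\ell\cdot w_i=1$ for all $i$, and $\min_iw_i\cdot y\le|y_1|/\Gamma_m$ for all $y\in\mathbb R^m$.*

These vectors all advance equally along $\ell$, yet at least one of them meets almost no resistance from the gradient. A tiny disagreement between the agents is enough to overcome that resistance.

**Theorem 2** (Almost sure destabilization). *Run (2) on $\mathcal F_\alpha$ with exact gradients and a constant stepsize $\eta>0$. Suppose one of the following holds:*

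- *(a) the directions are Rademacher and $\alpha\ge24/\Gamma_{d-2}$;*
- *(b) the directions are Rademacher and $\eta>2/d$;*
- *(c) the directions are uniform on the sphere.*

*Then there are $N\in\mathbb N$ and $p\in(0,1)$, depending only on $(d,\alpha,\eta)$, such that for all $M\ge2$, $K_0\in\mathcal S$ and $T$,*
$$\mathbb P(T_{\rm exit}>T)\le\big(1-p^{MN}\big)^{\lfloor T/N\rfloor}.\tag{6}$$
*In particular, some agent is destabilized almost surely.*

*Proof.* We give a steering rule that leaves $\mathcal S$ within $N$ rounds from any $K\in\mathcal S$. In each round, it requires each agent's direction to lie in a set of probability at least $p$. The Markov property then gives (6). In (a) and (b), we take $p=2^{-d}$ and $\operatorname{sgn}0=1$, and the update is
$$K^+=K-\frac\eta M\sum\nolimits_n\big(u_n\cdot\nabla J^{(n)}(K)\big)u_n.$$

(a) Put $\rho=\max\{1,1/\eta\}$. If $\|K\|\ge\rho$, Lemma 3(3) gives $\|\nabla J_{\rm avg}(K)\|\ge2/\eta$. Let all agents use $u=\operatorname{sgn}\nabla J_{\rm avg}(K)$. Then $k_d$ changes by $\eta\|\nabla J_{\rm avg}(K)\|_1\ge2$, so the gain leaves $\mathcal S$.

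If $\|K\|<\rho$, apply Lemma 4 with $m=d-2$ and pad $\ell$ with two zeros. An agent with gradient $g$ uses
$$u=\big(w_i,\,-\operatorname{sgn}g_{d-1},\,-\operatorname{sgn}g_d\big),$$
where $i$ minimizes $w_i\cdot(g_1,\dots,g_m)$. Then $\ell\cdot u=1$ and $-u\cdot g\ge|g_{d-1}|+|g_d|-|g_1|/\Gamma_m$. Lemma 3(1,2) yields
$$\ell\cdot(K^+-K)\ \ge\ \eta\Big(\frac\Lambda3-\frac{4\Lambda}{\alpha\Gamma_m}\Big)\ \ge\ \frac{\eta\Lambda}6\ \ge\ \frac{\eta\alpha}3.$$
Within $\lceil6\rho\|\ell\|/(\eta\alpha)\rceil$ rounds, the gain therefore leaves $\mathcal S$ or reaches $\|K\|\ge\rho$. In the latter case one more round suffices.

(b) By Lemma 3(1), one type has $|g_{d-1}|\ge2\alpha$. Compare two possible rounds. In the first, all agents use the all-ones vector. In the second, agents of that type flip entry $d-1$. The resulting gains differ by at least $4\eta\alpha/3$ in their first entry. Either one of them lies outside $\mathcal S$, or by Lemma 3(4) one has $\|\nabla J_{\rm avg}\|\ge2\eta\alpha/3$.

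Move to that gain. If it lies in $\mathcal S$, fix $u=\operatorname{sgn}\nabla J_{\rm avg}$ there and let all agents keep using $u$. The quantity $\gamma_t=u\cdot\nabla J_{\rm avg}(K_t)$ starts at $2\eta\alpha/3$ or more. While the gains remain in the convex set $\mathcal S$,
$$\gamma_{t+1}=(1-\eta\,u^\top\bar H_tu)\,\gamma_t,$$
where $\bar H_t\succeq I$ is the Hessian averaged along the step. Hence $|\gamma_{t+1}|\ge(\eta d-1)|\gamma_t|$, with $\eta d-1>1$. After a bounded number of rounds $\eta|\gamma_t|\ge2$, and the next step leaves $\mathcal S$.

(c) For a unit vector $\ell$, the function $v\mapsto-(\ell\cdot v)(v\cdot g)$ is $2\|g\|$-Lipschitz on the sphere, and its maximum is $(\|g\|-\ell\cdot g)/2\ge0$. Require each agent's direction to lie within distance $\omega$ of a maximizer, and let $p$ be the measure of such a cap. With $\bar g=\max_\pm\|g_\pm\|$,
$$\ell\cdot(K^+-K)\ge\eta d\Big[\tfrac16\max_\pm\big(\|g_\pm\|-\ell\cdot g_\pm\big)-2\omega\bar g\Big].$$
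Take $g_0=24/(\eta d)$ and $\omega=\min\{1/24,\ \alpha^2/(12g_0^2)\}$.

If $\bar g\ge g_0$, choose $\ell=\pm e_d$ to have nonpositive inner product with the larger gradient. The increment is at least $\eta d\bar g/12\ge2$, so the gain leaves $\mathcal S$.

If $\bar g<g_0$, choose $\ell=e_d$. The type from Lemma 3(1) has $\|g\|-g_d\ge g_{d-1}^2/(2\|g\|)\ge2\alpha^2/g_0$. Thus $k_d$ increases by at least $\eta d\alpha^2/(6g_0)$. Since $|k_d|<1$ on $\mathcal S$, exit occurs within a bounded number of rounds. ∎

The failure is caused by the projections. Indeed, $J_{\rm avg}$ is strongly convex and coercive on $\mathcal S$, so full-gradient descent with a small stepsize converges on this fleet.

By (6), surviving $T$ rounds with probability $1/2$ requires $M=\Omega(\log T)$ for fixed $(d,\alpha,\eta)$. The logarithmic dependence on the horizon in [4], [5] therefore cannot be removed for heterogeneous fleets. Part (b) shows that the stepsize restriction $\eta=O(1/d)$ in Theorem 1 is also necessary, however large the fleet.

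### B. A limit for every direction law

Theorem 1 gives a better guarantee for an orthonormal basis than is possible for Rademacher directions. We now show that no law avoids an exponential loss.

**Theorem 3** (Exponential limit). *There are absolute constants $c,d_0>0$ with the following property. For every $d\ge d_0$ and every direction law $\pi$, there are two plants within $e^{-cd}$ of a nominal problem in $\mathcal P_d$. On any fleet with equally many copies of each, iteration (2) with exact gradients leaves $\mathcal B_0$ almost surely, for every $0<\eta\le\theta/d$ and $K_0\in\mathcal B_0$. At that time, $J_{\rm avg}$ exceeds its minimum by at least $r_0^2/8$.*

We first construct the plants. If $\dim E\le\theta^2d$, isotropy gives $\mathbb E\|P_Ev\|^2\le\theta^2$, where $P_E$ is the orthogonal projection onto $E$. So some support vector has $\|P_Ev\|\le\theta$.

Put $q=\lfloor\theta^2d/64\rfloor$. Choose support vectors $v_0,\dots,v_{64q}$ successively, each with projection of norm at most $\theta$ on the span of its predecessors. Their Gram–Schmidt vectors $\hat v_i$ satisfy $\|v_i-\hat v_i\|\le2\theta$.

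Divide the indices $1,\dots,64q$ into $q$ consecutive blocks of size $64$. Let $E_j$ be the span of the $\hat v_i$ in block $j$, and put
$$L_j=\operatorname{span}(v_0)\oplus E_1\oplus\dots\oplus E_j=\operatorname{span}(v_0,\dots,v_{64j}).$$
Write $x_{[j]}\in\mathbb R^{64}$ for the coordinates of $x$ in $E_j$, and $x_\perp$ for its component orthogonal to all blocks. Let $\Omega$ be a $64\times64$ orthogonal matrix with entries $\pm1/8$. Define the symmetric matrix $H$ by
$$x^\top Hx=\|x_\perp\|^2+\sum\nolimits_{j=1}^q\big\|x_{[j]}-\tfrac12\Omega x_{[j+1]}\big\|^2,\qquad x_{[q+1]}=0.\tag{7}$$
Then $\frac14I\preceq H\preceq\frac94I$. Set
$$\Sigma=H/4,\qquad\delta_j=8r_0\,2^{\,j-q+1},\qquad a=-3\delta_0H^{-1}(\hat v_1+\dots+\hat v_{64}).$$
Choose a unit vector $b\perp a$. The two plants are $(\pm ba^\top,b)$. Their heterogeneity around $(0,b)$ is $\|a\|\le96\delta_0$, which is at most $\min\{r_0,e^{-cd}\}$ for suitable $c$ and $d_0$.

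A *common move* is a round in which all agents use the same $v_i$. A *split move* is a round in which one type uses some $v_i$ and the other uses $v_0$.

**Lemma 5** (Amplification across blocks). *If $\theta$ is a sufficiently small absolute constant and $0<\eta\le\theta/d$, then from every point of $\mathcal B_0$ some finite sequence of common and split moves leaves $\mathcal B_0$.*

*Proof of Theorem 3.* The ball $\mathcal B_0$ is closed and the update is continuous near it. Hence an exit sequence from Lemma 5 still produces an exit when its starting point and directions are slightly perturbed. Neighborhoods of support vectors have positive probability.

By compactness, there are $N$ and $p>0$ such that exit occurs within $N$ rounds with probability at least $p$, from every point of $\mathcal B_0$. The Markov property gives almost sure exit. Finally, (1) and $\varphi\ge\varphi(0)=1$ give
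$$J_{\rm avg}(K)\ge J_{\rm avg}(0)+2K^\top\Sigma K\ge J_{\rm avg}(0)+\|K\|^2/8.\qquad∎$$

Unlike Theorem 2, this result asserts an excursion of constant size and does not assert a loss of stability.

### C. The thresholds

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all large $d$,*
$$\epsilon^\star(\text{sphere})=0,\qquad e^{-Cd}\le d^{d/2}\,\epsilon^\star(\text{Rademacher})\le e^{Cd},$$
$$e^{-Cd}\le\epsilon^\star(\text{basis})\le\sup\nolimits_\pi\epsilon^\star(\pi)\le e^{-cd}.$$

*Proof.* By Lemma 1(b), for $0<\epsilon\le1/8$ both assumptions hold on $\mathcal P_d$ with $r=r_0$, $\mu=1/5$, $L=5$ and $\zeta=G\epsilon$. Theorem 1 gives $\epsilon^\star(\pi)\ge c'\,50^{-d}D(\pi)$ for an absolute $c'>0$. This proves both lower bounds.

The spherical case is Theorem 2(c). The Rademacher upper bound follows from (5) and Theorem 2(a) with $\alpha=24/\Gamma_{d-2}$. The last upper bound is Theorem 3. ∎

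## VI. Conclusion

With a constant stepsize, ScalarFedLQR can be guaranteed to run indefinitely only on nearly identical plants. In the worst case, its Rademacher directions tolerate heterogeneity $d^{-d/2}e^{\pm O(d)}$, and the best direction law tolerates $e^{-\Theta(d)}$. Adding agents does not change these limits.

The constants in the exponents are not optimized, and the exit times may be far longer than any practical run. The lower bounds concern the memoryless update (2). They do not cover vanishing stepsizes, safeguarded updates, or compression of gradient differences as in [15].

## Appendix: Technical Details

**Proof of Lemma 1.** (a) Put $\lambda=b\cdot K$. The closed-loop matrix $b(a-K)^\top$ has rank at most one and trace $-\lambda$, which gives the stability criterion. With $\xi=(a-K)\cdot x_0$, we have $x_j=(-\lambda)^{j-1}\xi b$ for $j\ge1$. The trajectory cost is
$$\|x_0\|^2+(K\cdot x_0)^2+\sum\nolimits_{j\ge1}\lambda^{2(j-1)}(\|b\|^2+\lambda^2)\,\xi^2.$$
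Taking expectations gives (1).

(b) Call the plant $(A',B')$ and view $K$ as a row. The matrix $F=A'-B'K$ has norm at most $\frac18+\frac9{32}<\frac12$. The gradient formula of [1] reads
$$\nabla J'(K)=2\big[(1+B'^\top PB')K-B'^\top PA'\big]X,$$
where $P=\sum_j(F^j)^\top(I+K^\top K)F^j$ and $X=\sum_jF^j\Sigma(F^j)^\top$.

These series and their first two derivatives in $(A',B',K)$ converge geometrically, with absolute bounds in spectral norm. For a row, the spectral and Euclidean norms agree. Thus the gradient and Hessian are Lipschitz in $(A',B',K)$ with absolute constants. By (1), the nominal Hessian at $K=0$ is $4\Sigma$. ∎

**Proof of Lemma 2.** On the boundary of $\mathcal B$ we have $J\ge J^\star+\mu r^2/2$, so points of $\mathcal B$ with smaller cost are interior. Call $E$ *active* at $z$ if it attains the maximum defining $V(z)$.

*Step 1: an active subspace determines the sign of the message.* Suppose $V(z)<J^\star+\mu r^2/2$, $E$ is active at $z$, and $v\notin E$. Let $y$ attain $m_E(z)$. This point is interior, so $\nabla J(y)\perp E$.

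Comparing $E$ with $\{0\}$ gives $J(z)-J(y)\le w_E$. Strong convexity then gives $\|z-y\|\le\sqrt{2w_E/\mu}$. Since $\zeta\le\sqrt{\mu w_E}$,
$$\big|v\cdot(\nabla J(z)+e)-v\cdot\nabla J(y)\big|\le(\sqrt2+1)\,\kappa\sqrt{\mu w_E}.\tag{8}$$

Next let $E'=E+\operatorname{span}(v)$ and $h=\operatorname{dist}(v,E)\in(0,1]$. Appending $v$ to a least-volume basis of $E$ shows that $D_{E'}\le hD_E$. Therefore
$$w_{E'}-w_E\ge(4\kappa^2/h^2-1)\,w_E\ge3\kappa^2w_E/h^2.$$
Activity of $E$, followed by strong convexity, gives
$$w_{E'}-w_E\le m_E(z)-m_{E'}(z)\le\frac{\|P_{E'}\nabla J(y)\|^2}{2\mu}=\frac{(v\cdot\nabla J(y))^2}{2\mu h^2}.$$
Hence $|v\cdot\nabla J(y)|\ge\sqrt6\,\kappa\sqrt{\mu w_E}$. Since $\sqrt6>\sqrt2+1$, (8) shows that $v\cdot\nabla J(y)$ and $v\cdot(\nabla J(z)+e)$ are nonzero and have the same sign.

*Step 2: monotonicity along the step.* Let $\gamma=v\cdot(\nabla J(x)+e)$. The case $\gamma=0$ is trivial and the two signs are symmetric, so assume $\gamma>0$. Put $z(t)=x-t\gamma v$ for $0\le t\le s$. While this segment remains in $\mathcal B$,
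$$v\cdot\big(\nabla J(z(t))+e\big)\ge(1-tL)\gamma\ge0.$$

Consider a time $t$ at which $V(z(t))<J^\star+\mu r^2/2$. An active term with $v\in E$ is constant along the segment. For an active term with $v\notin E$, Step 1 gives $v\cdot\nabla J(y)>0$. So, for small $t'>0$,
$$m_E(z(t+t'))\le J(y-t'\gamma v)<m_E(z(t)).$$
Each $m_E$ is convex, hence continuous in the interior of $\mathcal B$. The finitely many inactive terms therefore remain below $V(z(t))$ for small $t'$.

Thus $V(z(t+t'))\le V(z(t))$ for small $t'>0$. By continuity, $V$ is nonincreasing along the segment as long as it is interior. Since $J\le V$, the segment never reaches the boundary. ∎

**Proof of Lemma 3.** Write $\lambda_\pm=k_d\pm\alpha k_1$ and $\varphi_\pm=\varphi(\lambda_\pm)\ge1$. Put
$$\psi_\pm=1+\varphi_\pm=\frac{2+\alpha^2}{1-\lambda_\pm^2},\qquad\chi_\pm=\frac{2\lambda_\pm\psi_\pm}{1-\lambda_\pm^2}\|K-a_\pm\|^2.$$
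Differentiating (1) gives $g_\pm=2K+2\varphi_\pm(K-a_\pm)+\chi_\pm b_\pm$. In particular,
$$g_{\pm,1}=2\psi_\pm k_1\pm\alpha\chi_\pm,\qquad g_{\pm,d-1}=2\psi_\pm k_{d-1}\mp2\alpha\varphi_\pm,\qquad g_{\pm,d}=2\psi_\pm k_d+\chi_\pm.$$

(1) For one of the types, the two terms of $g_{\pm,d-1}$ do not have opposite signs. For that type, $|g_{\pm,d-1}|\ge2\alpha$.

(2) Choose a sign $\sigma$ with $\sigma k_1k_d\ge0$. Then $|\lambda_\sigma|=|k_d|+\alpha|k_1|$, so $\psi_\sigma\ge\psi_{-\sigma}$. The two terms of $g_{\sigma,d}$ do not have opposite signs, and hence
$$\Lambda\ge|g_{\sigma,d}|\ge2\psi_\sigma\big(|k_d|+\alpha|k_1|^3\big).\tag{9}$$
We claim that $\psi_\sigma|k_1|\le3\Lambda/(2\alpha)$. There are three cases.

- If $|k_1|\ge1$, the claim follows from (9).
- If $|k_1|<1$ and $|k_d|\ge\frac14$, then (9) gives $\psi_\sigma\le2\Lambda$.
- If $|k_1|<1$ and $|k_d|<\frac14$, then $|\lambda_\sigma|\le\frac12$. So $\psi_\sigma\le3\le3\Lambda/(2\alpha)$ by part (1).

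Also, (9) gives $|\chi_\pm|\le|g_{\pm,d}|+2\psi_\sigma|k_d|\le2\Lambda$. Therefore $|g_{\pm,1}|\le3\Lambda/\alpha+2\alpha\Lambda\le4\Lambda/\alpha$.

(3) We have $K\cdot g_\pm=2\|K\|^2+2\varphi_\pm K\cdot(K-a_\pm)+\chi_\pm\lambda_\pm$. The last two terms are nonnegative when $\|K\|\ge1$.

(4) Fix a type. Up to an affine function, its cost is $(2+\alpha^2)\|y\|^2/s$, where $y=K-a$ and $s=1-\lambda^2$. For a direction $h$, put $z=(b\cdot h)y/\sqrt s$ and $\beta=2\lambda/\sqrt s$. The second derivative of $\|y\|^2/s$ along $h$ is
$$\frac2s\big(\|h+\beta z\|^2+\|z\|^2\big)\ \ge\ \frac{2\|h\|^2}{s(1+\beta^2)}\ =\ \frac{2\|h\|^2}{1+3\lambda^2}\ \ge\ \frac{\|h\|^2}2.$$
The first inequality follows by minimizing over $z$. Multiplying by $2+\alpha^2$ proves the claim. ∎

**Proof of Lemma 4.** Take $U$ attaining $\Gamma_m$, and permute its rows so that the largest entry of $U^{-1}$ lies in the first column. Flip the signs of columns of $U$ so that $c=U^{-1}e_1$ is nonnegative. Its columns $w_i$ then satisfy $\sum_ic_iw_i=e_1$ and $\sum_ic_i\ge\Gamma_m$. A minimum is at most a weighted average, so
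$$\min\nolimits_iw_i\cdot y\le y_1\Big/\sum\nolimits_ic_i\le|y_1|/\Gamma_m.$$
The vector $\ell$ exists because $U$ is invertible. ∎

**Proof of Lemma 5.** All constants in $O(\cdot)$ are absolute and independent of $\theta$, $d$ and the block index. Let $f=J_{\rm avg}$ and $s=\eta d\le\theta$.

On $2\mathcal B_0$, Lemma 1(b) gives $\|\nabla^2f-H\|\le\theta$, so $\frac15I\preceq\nabla^2f\preceq3I$. Since $\nabla f(0)=0$, we have $\|\nabla f\|\le3r_0$ on $\mathcal B_0$. By (1), the two types have gradients $\nabla f\pm\Delta$, where on $\mathcal B_0$
$$\Delta(K)=-\tfrac12Ha+O(\|K\|^2\|a\|)=\tfrac32\delta_0(\hat v_1+\dots+\hat v_{64})+O(\theta\delta_0).\tag{10}$$

Suppose that no sequence of moves leaves $\mathcal B_0$ from some starting point. The closure $\mathcal R$ of its reachable set is a nonempty compact subset of $\mathcal B_0$, invariant under all moves.

Call $y\in\mathcal R$ *$j$-balanced* if $\nabla f(y)\perp L_j$. A common move along $v$ strictly decreases $f$ unless $v\cdot\nabla f=0$. Hence every nonempty slice $\mathcal R\cap(x+L_j)$ contains a $j$-balanced point, namely a minimizer of $f$ on it. By convexity, that point also minimizes $f$ on $(x+L_j)\cap2\mathcal B_0$.

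We prove two statements by alternating induction.

- $\mathbf Q_j$, for $0\le j<q$. Let $y$ be $j$-balanced, let $v$ be one of the chosen vectors in block $j+1$, and let $\sigma=\pm1$. Then $\mathcal R$ meets
$$y-s'\big(v\cdot\nabla f(y)+\sigma t\big)v+L_j$$
for some $s'\in\{s/2,s\}$ and $t\in[\delta_j,2\delta_j]$.
- $\mathbf P_j$, for $1\le j\le q$. Let $x\in\mathcal R$, and let $\tau\in E_j$ satisfy $\|\tau_{[j]}\|_\infty\le\frac34\delta_{j-1}$. Then some $y\in\mathcal R\cap(x+L_j)$ has $P_{L_j}\nabla f(y)=\tau+O(\theta\delta_{j-1})$.

*Proof of $\mathbf Q_0$.* Use the split move in which type $\sigma$ takes $v$. This gives $s'=s/2$ and $t=v\cdot\Delta(y)=(\frac32+O(\theta))\delta_0$, by (10).

*$\mathbf Q_{j-1}$ implies $\mathbf P_j$.* Write $\delta=\delta_{j-1}\le8r_0$. Let $y$ minimize $f_\tau(z)=f(z)-\tau\cdot z$ on $\mathcal R\cap(x+L_j)$. Since $\tau\perp L_{j-1}$, the point $y$ is $(j-1)$-balanced.

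Take $v$ in block $j$, and put $\gamma=v\cdot\nabla f_\tau(y)$ and $\sigma=\operatorname{sgn}\gamma$. By $\mathbf Q_{j-1}$, the set $\mathcal R$ meets $y-\sigma\xi v+L_{j-1}$, where
$$\xi=s'\big(|\gamma|+\sigma\,v\cdot\tau+t\big).$$
We have $|v\cdot\tau|\le(\frac34+O(\theta))\delta\le\delta$, so $s'|\gamma|\le\xi\le\theta(|\gamma|+3\delta)$. In particular $\xi=O(\theta r_0)$, and $y-\sigma\xi v\in2\mathcal B_0$.

Let $y'\in\mathcal R$ be the $(j-1)$-balanced point of this new slice. It lies in $x+L_j$, so
$$f_\tau(y)\le f_\tau(y')\le f_\tau(y-\sigma\xi v)\le f_\tau(y)-\xi|\gamma|+\tfrac32\xi^2.$$
It follows that $|\gamma|\le\frac32\xi$, and hence $|\gamma|=O(\theta\delta)$.

Now $p=P_{L_j}\nabla f(y)-\tau$ lies in $E_j$, and $|v\cdot p|=O(\theta\delta)$ for all $64$ vectors $v$ of block $j$. Since $\|v-\hat v\|\le2\theta$, we get $\|p\|\le O(\theta\delta)+16\theta\|p\|$. Thus $\|p\|=O(\theta\delta)$.

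*$\mathbf P_j$ implies $\mathbf Q_j$ for $j<q$.* Again write $\delta=\delta_{j-1}$. Let $y$ be $j$-balanced and let $v$ be the $i$th vector of block $j+1$. Define $\tau\in E_j$ by $\tau_{[j]}=-6\sigma\delta\,\Omega e_i$. Its entries have absolute value $\frac34\delta$.

By $\mathbf P_j$, some $y'\in\mathcal R\cap(y+L_j)$ satisfies
$$P_{L_j}\big(\nabla f(y')-\nabla f(y)\big)=\tau+O(\theta\delta).$$
Strong convexity gives $\|y'-y\|=O(\delta)$. Consequently, $\nabla f(y')-\nabla f(y)=H(y'-y)+O(\theta\delta)$.

Let $z\in L_j$ have blocks $z_{[l]}=(\Omega/2)^{j-l}\tau_{[j]}$ for $1\le l\le j$, with all other components zero. By (7), $Hz$ equals $\tau_{[j]}$ in block $j$, equals $-\frac12\Omega^\top\tau_{[j]}=3\sigma\delta e_i$ in block $j+1$, and vanishes elsewhere.

Thus $P_{L_j}H(y'-y-z)=O(\theta\delta)$. Since $H\succeq\frac14I$, we obtain $y'-y=z+O(\theta\delta)$, and so
$$v\cdot\nabla f(y')=v\cdot\nabla f(y)+\sigma t,\qquad t=(3+O(\theta))\delta\in[\delta_j,2\delta_j].$$
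The common move along $v$ from $y'$ now proves $\mathbf Q_j$, with $s'=s$.

*Conclusion.* Apply $\mathbf P_q$ with $\tau=\frac34\delta_{q-1}\hat v_{64q}$. For small $\theta$, it gives a point of $\mathcal R$ with $\|\nabla f\|\ge\frac12\delta_{q-1}=4r_0$. This contradicts $\|\nabla f\|\le3r_0$ on $\mathcal B_0$. ∎
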